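# Sharp Error Floors for Federated In-client Multi-objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated alignment of language models must balance several rewards at low communication cost. In FIRM (Nourzad et al., 2025), each client combines its $M$ gradients by a regularized multiple-gradient step and uploads one model. The known guarantee covers a variant with time-averaged weights. It contains a disagreement term growing as $M^{3/2}$ and an error floor $\zeta^2$ caused by heterogeneity of size $\zeta$.

For the same algorithm, we remove the disagreement term and show that the worst-case heterogeneity floor is $\Theta(\zeta^4/(\beta+\zeta^2))$, where $\beta$ is the regularization strength. We then determine the best floor attainable by in-client conflict resolution. If a local step may oppose each objective by at most $h$, the optimal floor is $\Theta(\zeta^6/(M^2h^2))$ for $\zeta^2\lesssim h\lesssim\zeta/\sqrt M$, and zero above this range. The lower bound allows arbitrary memory and randomization. The upper bound is attained by replacing FIRM's quadratic penalty with a Huber penalty, at no extra communication cost.

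## 1 Introduction

A language model is usually aligned with several rewards, such as helpfulness and harmlessness, whose gradients may conflict. The multiple-gradient descent algorithm (MGDA; Désidéri, 2012) moves along a convex combination of these gradients that opposes none of them. In federated training, a server can compute this combination from full or compressed client Jacobians (Yang et al., 2023; Askin et al., 2025). Nourzad et al. (2025) instead let each client compute its own combination. This saves communication, but the clients then disagree about the weights. We ask:

*How much accuracy must be lost when conflicts are resolved at the clients?*

Nourzad et al. analyze TFIRM, an actor-critic version of their method in which each client averages its weights over time. With $C$ clients, batch size $B$, $K$ local steps and step size $\alpha$, their Theorem 4.5 bounds the average squared stationarity residual over $T$ steps by
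$$
\mathcal O\Big(\frac{\log T}{\alpha T}+\frac1{CB}+\sqrt{\zeta_{\rm approx}}+\sqrt{\varepsilon_{\rm critic}}+\zeta^2+\alpha^2K^2+\frac{M^{3/2}\alpha K}{\beta\sqrt B}\Big).\tag{1}
$$
They call the last term *disagreement drift* and leave open whether its dependence on $M$ is tight.

Our **first contribution** is a sharper theorem for the same algorithm and residual (Theorem 4.5). The last term of (1) disappears, which answers their question in the negative. The variance term gains a factor $\alpha$, the critic errors lose their square roots, and the heterogeneity floor becomes $\zeta^4/(\beta+\zeta^2)$.

Our **second contribution** concerns weights recomputed at every step, as in the main algorithm of Nourzad et al. Such weights control the conflict in each individual update, and their proof does not cover them. We analyze this method together with a Huber-penalized generalization (Theorem 4.7).

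Our **third contribution** is a set of matching lower bounds (Theorem 4.9). They show that the Huber rule has an order-optimal floor among all in-client rules, and that the quadratic rule does not.

The table lists the errors that remain with exact gradients, $K=1$ and $T\to\infty$. Problem constants are of order one, and the first two rows assume $\beta+M\zeta^2\le1$.

| Method | Previous floor | This paper |
|---|---|---|
| TFIRM | $\mathcal O(\zeta^2)$ | $\Theta(\zeta^4/(\beta+\zeta^2))$, worst case over $M$ |
| FIRM, $\beta\gtrsim M\zeta^2$ | no bound | $\Theta(\zeta^4/(M\beta))$ |
| Best rule with tolerance $\zeta^2\lesssim h\lesssim\zeta/\sqrt M$ | no bound | $\Theta(\zeta^6/(M^2h^2))$ |
| Best rule with tolerance $h\gtrsim\zeta^2+\zeta/\sqrt M$ | no bound | $0$ |

The floors can decrease with $M$ because $\zeta$, as in (1), bounds the total heterogeneity of all objectives.

**Other related works.** Appendix A reviews the literature and credits the ideas we borrow.

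## 2 Problem Formulation

We write $\operatorname{avg}_c=\frac1C\sum_{c=1}^C$, $\Delta_M$ for the probability simplex, and $u=(1/M,\dots,1/M)$. Unmarked vector norms are Euclidean, and $\|A\|_{\rm col}$ is the largest column norm of a matrix $A$. In formal statements, $\lesssim$ hides only absolute constants.

**1) Federated Workflow.** Client $c$ has a Markov decision process with kernel $P_c$, initial law $\mu_c$, discount $\gamma\in(0,1)$ and rewards $r^{1,c},\dots,r^{M,c}$. All clients use the policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$.

**2) Global Objective.** We use the normalized returns
$$
J^{j,c}(\theta)=(1-\gamma)\,\mathbb E\sum_{l\ge0}\gamma^l r^{j,c}(s_l,a_l).
$$
Let $\mathbf J^c=(J^{j,c})_{j\le M}$ and $\mathbf J=\operatorname{avg}_c\mathbf J^c$. The matrix $\nabla\mathbf J\in\mathbb R^{d\times M}$ has the gradients as columns.

**3) Performance Metric.** The Pareto stationarity gap is
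$$
\mathcal G(\theta)=\min_{\lambda\in\Delta_M}\|\nabla\mathbf J(\theta)\lambda\|^2.
$$
A fixed common weight vector can drive $\mathcal G$ to zero, but it ignores conflicts. The next definition measures how well a step resolves them.

**Definition 2.1 (Conflict Tolerance).** Given gradients $A=[a_1,\dots,a_M]$, a direction $g=A\lambda$ with $\lambda\in\Delta_M$ is *$h$-conflict-avoidant* if $\langle a_j,g\rangle\ge-h$ for every $j$.

## 3 In-client Algorithms

**1) The Local Subproblem.** For $\tau\in(0,1]$, let $H_\tau$ be the Huber (1964) function. It equals $x^2$ for $|x|\le\tau$ and $2\tau|x|-\tau^2$ otherwise. For $\beta\ge0$, fix a measurable selection
$$
\lambda(A)\in\arg\min_{\lambda\in\Delta_M}\ \|A\lambda\|^2+\Omega(\lambda-u),\qquad \Omega(y)=\beta\sum_{j=1}^MH_\tau(y_j).\tag{2}
$$
For $\tau=1$ the penalty is $\beta\|\lambda\|^2-\beta/M$, so (2) is the FIRM subproblem.

**2) The Protocol.** Clients start from a common $\theta_1$, with $\lambda_0^c=u$. For $t=1,\dots,T$:

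1. Client $c$ updates its critics and forms gradient estimates $A_t^c=[g_t^{1,c},\dots,g_t^{M,c}]$ at $\theta_t^c$.
2. It sets $\lambda_t^c=(1-\eta_t)\lambda_{t-1}^c+\eta_t\lambda(A_t^c)$.
3. It sets $\theta_{t+1}^c=\theta_t^c+\alpha A_t^c\lambda_t^c$.
4. If $K$ divides $t$, the server replaces all $\theta_{t+1}^c$ by their average.

Put $\bar\theta_t=\operatorname{avg}_c\theta_t^c$ and $\bar\lambda_t=\operatorname{avg}_c\lambda_t^c$. We study three cases.

- **TFIRM** has $\tau=1$ and $\eta_t=1/t$. This is the algorithm behind (1).
- **FIRM** has $\tau=1$ and $\eta_t=1$. This is Algorithm 1 of Nourzad et al., with actor-critic gradients in place of PPO.
- **Huber-FIRM** has $\eta_t=1$ and general $\tau$.

**3) The Role of the Huber Penalty.** Every step of Huber-FIRM is $2\beta\tau$-conflict-avoidant for the client's estimates (Lemma B.1). Tolerance is thus controlled by the slope of the penalty, while the floor will be controlled by its curvature near $u$.

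A quadratic penalty ties the two together. For example, on the two scalar gradients $(3/2,-1/2)\sqrt{\beta/2}$, FIRM gives $\langle a_2,g\rangle=-\beta/16$. Its worst-case tolerance is therefore $\Theta(\beta)$. The Huber penalty lets the curvature grow at a fixed slope.

## 4 Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

We work in the setting of Nourzad et al. and make the sampling model explicit. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the history before step $t$. Given this history, clients use independent randomness.

**Assumption 4.1 (Boundedness and Smoothness).** Rewards lie in $[0,r_{\max}]$, the policy is continuously differentiable with $\|\nabla\log\pi_\theta(a|s)\|\le C_\psi$, and every $\nabla J^{j,c}$ is $L$-Lipschitz.

**Assumption 4.2 (Bounded Heterogeneity).** For all $c$ and $\theta$, $\|\nabla\mathbf J^c(\theta)-\nabla\mathbf J(\theta)\|_F\le\zeta$.

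From transitions $X_l=(s_l,a_l,s'_l)$ and linear critics $\phi^\top w_t^{j,c}$, the client computes
$$
g_t^{j,c}=\frac1B\sum_{l=1}^B\Big(r^{j,c}(s_l,a_l)+\big(\gamma\phi(s_l')-\phi(s_l)\big)^\top w_t^{j,c}\Big)\nabla\log\pi_{\theta_t^c}(a_l|s_l).
$$
Let $\nu$ be the normalized discounted visitation law of its current policy. Let $V^{j,c}$ be the unnormalized value function and $w_t^{*,j,c}$ the temporal-difference fixed point.

**Assumption 4.3 (Critic and Sampling).**

(a) We have $\|\phi(s)\|\le1$, $\|w_t^{j,c}\|\le R_w$, and
$$
\mathbb E_\nu|V^{j,c}-\phi^\top w_t^{*,j,c}|^2\le\zeta_{\rm approx},\qquad \mathbb E_t\|w_t^{j,c}-w_t^{*,j,c}\|^2\le\varepsilon_{\rm critic}.
$$

(b) Given the history and the critic stage, $(X_l)$ is a Markov chain with stationary law $\nu\otimes P_c$. From any start, its law after $l\ge0$ steps is within $\kappa\rho^l$ of stationarity in total variation, where $\rho<1$.

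Part (b) holds with $\kappa=1$ and $\rho=\gamma$ for the usual sampler that restarts with probability $1-\gamma$ (Xu et al., 2020).

**Lemma 4.4 (Gradient Estimates).** Put $R=C_\psi\max\{r_{\max}+2R_w,\ r_{\max}/(1-\gamma)\}$ and $\sigma=4R\kappa/(1-\rho)$. All true and estimated gradients have norm at most $R$. Moreover, $g_t^{j,c}=\nabla J^{j,c}(\theta_t^c)+n_t^{j,c}+q_t^{j,c}$, where the $n_t^{j,c}$ are conditionally independent across clients and
$$
\mathbb E_tn_t^{j,c}=0,\qquad \mathbb E_t\|n_t^{j,c}\|^2\le\frac{\sigma^2}B,\qquad \mathbb P_t(\|n_t^{j,c}\|>x)\le2e^{-Bx^2/(2\sigma^2)},
$$
$$
\mathbb E_t\|q_t^{j,c}\|^2\le b^2,\qquad \mathbb E_t\max_j\|q_t^{j,c}\|^2\le b_*^2.
$$
For batches started in stationarity, one can take
$$
b^2=12C_\psi^2(\zeta_{\rm approx}+\varepsilon_{\rm critic}),\qquad b_*^2=12C_\psi^2(\zeta_{\rm approx}+M\varepsilon_{\rm critic}).
$$
An arbitrary start adds $\sigma^2/B^2$ to both.

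**Proof:** See Appendix D.

The upper bounds use the sampling model only through this lemma. Exact gradients correspond to $\sigma=b=b_*=0$. We write $D=2LR\alpha(K-1)$ for the drift caused by local steps.

### 4.2 Results and Convergence Analysis

**Theorem 4.5 (Convergence of TFIRM).** Let $\alpha\le1/(2L)$, $\beta\ge0$ and $W=\zeta^2+M(\sigma^2/B+b^2+D^2)$. Under Assumptions 4.1–4.3, TFIRM satisfies
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathbf J(\bar\theta_t)\bar\lambda_t\|^2\lesssim
\underbrace{\frac{r_{\max}\log(eT)}{\alpha T}+\frac{R^2}T}_{\text{optimization}}
+\underbrace{\frac{\alpha L\sigma^2}{CB}}_{\text{variance}}
+\underbrace{b^2+D^2}_{\text{bias and drift}}
+\underbrace{\zeta^2\min\Big\{1,\frac W\beta\Big\}}_{\text{disagreement}}.
$$
For $\beta=0$ the minimum is read as $1$.

**Proof:** See Appendix C.1.

**Remark 4.6 (Comparison with (1)).** Bounding the minimum by $1$ gives a guarantee free of both $M$ and $\beta$. The proof of (1) treats batches as unbiased for their stationary mean. Under that convention, Theorem 4.5 implies (1) with its last term deleted.

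If $\zeta=0$, the choice $\alpha=\min\{1/(2L),\sqrt{CB/T},(K^2T)^{-1/3}\}$ gives
$$
\tilde{\mathcal O}\big((CBT)^{-1/2}+(K/T)^{2/3}\big)+\mathcal O(b^2).
$$
This is linear speedup at a fixed batch size, whereas (1) retains the term $1/(CB)$.

We next drop the time averaging of the weights. Define
$$
\varsigma^2=\frac{2\sigma^2\log(2MT)}B,\qquad \omega_0=\min\Big\{\tau,\frac1M\Big\}\max\Big\{\sqrt\beta,\frac\beta{2R}\Big\},
$$
and let $v>0$ be any number with $v\ge(\zeta+\sqrt M\varsigma)^2$.

**Theorem 4.7 (Convergence of FIRM and Huber-FIRM).** Let $\alpha\le1/(32L)$, $\beta>0$ and $\tau\in(0,1]$. Under Assumptions 4.1–4.3, Huber-FIRM satisfies
$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\bar\theta_t)\lesssim\frac{r_{\max}}{\alpha T}+\frac{R^2}T+\frac{\alpha L\sigma^2}{CB}+b_*^2+D^2+F
$$
with $F=\zeta^2+\varsigma^2$. The same bound holds with $F=v^2/(M\beta)$ whenever
$$
324\,v\le\beta\tau\qquad\text{and}\qquad40\sqrt{v/M}\le\omega_0.\tag{3}
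$$

**Proof:** See Appendix C.2.

**Corollary 4.8 (Floor versus Tolerance).**

(a) FIRM with $\beta\ge1600Mv$ has $F=v^2/(M\beta)$.

(b) If $h\ge3200v$, take $\tau=3200v/(Mh)$ and $\beta=h/(2\tau)$. Every step is $h$-conflict-avoidant, and
$$
F=6400\,\frac{v^3}{M^2h^2}.
$$

(c) If $h\ge\max\{648v,\ 160R\sqrt{v/M}\}$, take $\tau=1/(MT)$ and $\beta=h/(2\tau)$. Every step is $h$-conflict-avoidant, and $F\le v/T$.

**Proof:** The first condition in (3) is immediate in each case. For the second, use $\omega_0\ge\sqrt\beta/M$ in (a), $\omega_0^2\ge\beta\tau^2=1600v/M$ in (b), and $\omega_0\ge\beta\tau/(2R)=h/(4R)$ in (c). The tolerance follows from Lemma B.1(a). ∎

**Proof Sketch.** For TFIRM we follow the potential $\operatorname{avg}_c(\lambda_t^c)^\top\mathbf J^c$, which keeps each client's own weights. Its gradient differs from $\nabla\mathbf J\,\bar\lambda_t$ by a covariance between Jacobians and weights across clients. The first factor has size $\zeta$. Near stationarity, the second has size $\sqrt{W/\beta}$.

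For Huber-FIRM we follow $u^\top\mathbf J$. When the value of (2) is large compared with a client's error, that client makes progress. Otherwise both the exact and the perturbed subproblem are unconstrained quadratics near their solutions. The error then splits into a linear part, in which heterogeneity cancels across clients, and a second-order remainder.

**Comparing to Chen (2026) and Huang and Chen (2026).** On one machine, these papers bound the mini-batch floor of stochastic MGDA, and of a switching variant, by $\mathcal O(M\sigma^2/B)$. For $C=K=1$ and $\zeta=b_*=0$, Theorem 4.7 gives $F=\tilde{\mathcal O}(\sigma^2/B)$. Corollary 4.8(b) lowers this to $\tilde{\mathcal O}(M\sigma^6/(h^2B^3))$ at tolerance $h$. Their bounds need only finite variance, while ours use the boundedness and tail estimates of Lemma 4.4.

### 4.3 Lower Bounds

An *$h$-conflict-avoidant in-client method* is the protocol of Section 3 with Step 2 replaced by any rule that makes $A_t^c\lambda_t^c$ an $h$-conflict-avoidant direction for $A_t^c$. The rule may be randomized. It may also depend on the instance and on everything that all clients have observed so far.

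**Theorem 4.9 (Unavoidable Floors).** Let $M\ge2$, $C$ even, $K=1$, $\zeta>0$ and $0<\alpha\le1/4$. The instances below have $d=2$ and satisfy Assumptions 4.1 and 4.2, with $r_{\max},C_\psi,L,R$ absolute constants. Gradients are exact in (a) and (b).

(a) Suppose $h\ge0$ and $h+\zeta^2\le\zeta/(6\sqrt M)$. There are an instance and a starting point on which every $h$-conflict-avoidant in-client method satisfies
$$
\frac1T\sum_{t=1}^T\mathbb E\,\mathcal G(\bar\theta_t)\ge\frac{\zeta^6}{2^{12}M^2(h+\zeta^2)^2}\qquad\text{whenever }\alpha T\ge\frac{32M(h+\zeta^2)}{\zeta^2}.
$$

(b) Suppose $\beta>0$ and $\beta+M\zeta^2\le1$. There are an instance and a starting point on which FIRM and TFIRM satisfy
$$
\mathbb E\,\mathcal G(\bar\theta_t)\ge\frac{\zeta^4}{18M(\beta+M\zeta^2)}\qquad\text{for all }t.
$$

(c) Part (a) also holds for identical clients with additive gradient noise obeying the bounds of Lemma 4.4, where $b=b_*=0$ and $\zeta$ is replaced by $\sigma/\sqrt B$. So does part (b) for FIRM, if $M=2$ and $\beta\ge6\sigma^2/B$.

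**Proof:** See Appendix C.3.

With exact gradients we may take $v=W=\zeta^2$ when $K=1$. Part (a) then matches Corollary 4.8(b) in $\zeta$, $h$ and $M$. Its range ends, up to a constant factor, where Corollary 4.8(c) removes the floor. Part (b) matches Corollary 4.8(a) for every $M$, and it matches Theorem 4.5 at $M=2$.

Part (c) identifies the disagreement caused by noise alone. For FIRM with two objectives and large batches, it is $\sigma^4/(\beta B^2)$ up to logarithms, and it does not decrease with $\alpha$ or $1/C$. For TFIRM it is absent.

## 5 Conclusion

The $M^{3/2}$ term in the TFIRM guarantee is unnecessary, and the heterogeneity floor of quadratic regularization is of fourth order. At a given conflict tolerance the best possible floor is of sixth order, and a Huber penalty attains it.

Some limitations remain. The tuning in Corollary 4.8(b) needs an upper bound on heterogeneity and noise. The lower bounds use exact gradients or additive noise rather than sampled trajectories. We have not determined the sharp dependence on $M$ for the noise floor, for the TFIRM floor, or for $h\lesssim\zeta^2$. This work is theoretical and reports no experiments.

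## Appendix A: Related Work

**1) In-client Resolution.** The closest work is Nourzad et al. (2025), who introduced the protocol and the notion of disagreement drift. Their appendix derives a sum $M^{3/2}\beta^{-1}(B^{-1/2}+\alpha K+\zeta+\cdots)$ where (1) displays a product. We compare with the displayed form, which is the stronger claim. Our proofs do not rely on either form.

**2) Server-side Resolution.** Yang et al. (2023) and Zhao et al. (2026) upload one vector per objective. The latter obtain an $\mathcal O(T^{-2/3})$ rate under sample-wise smoothness. Askin et al. (2025) compute common weights from compressed Jacobians, and Dehghanpour et al. (2026) compute them from reported losses. These methods avoid a heterogeneity floor. Their local steps need not be conflict-avoidant, so Theorem 4.9 does not apply to them.

**3) Stochastic MGDA.** Quadratic regularization of the weights appears in Fernando et al. (2023) and Chen et al. (2024). Averaging weights to decorrelate them from the noise comes from Zhou et al. (2022), and Zhou et al. (2024) use it for actor-critic methods. We use this idea and their telescoping argument in Appendix C.1.

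Comparing optimal values of MGDA subproblems, rather than their solutions, is due to Svaiter (2018) and Chen (2026). Step 1 of Lemma B.3 adapts that argument. A fixed scalarization serves as the potential in Liu et al. (2021) and Huang and Chen (2026), and Hu et al. (2022) constrain the weights to stay near a reference vector. To our knowledge, the second-order cancellation, the Huber rule and the lower bounds are new.

## Appendix B: Helpful Lemmas

Let $\beta>0$, and let $A$ and $A'=A+E$ have columns of norm at most $R$. Write
$$
\lambda=\lambda(A),\qquad y=\lambda-u,\qquad g=A\lambda,\qquad\omega=\sqrt{\|g\|^2+\Omega(y)}.
$$
Primes denote the same quantities for $A'$. Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp$, and let $[y]_\tau$ clip each coordinate of $y$ to $[-\tau,\tau]$. Optimality in (2) reads
$$
\langle A^\top g+\beta[y]_\tau,\ \tilde\lambda-\lambda\rangle\ge0\qquad\text{for all }\tilde\lambda\in\Delta_M.\tag{4}
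$$

**Lemma B.1 (The Subproblem).**

(a) $\langle a_j,g\rangle\ge\|g\|^2-2\beta\tau$ for every column $a_j$ of $A$.

(b) $\langle Au,g\rangle\ge\|g\|^2+\Omega(y)/2$.

(c) $\|y\|\le\omega/\sqrt{\beta\tau}$.

(d) If $\omega<\omega_0$, then $\Omega(y)=\beta\|y\|^2$ and $\Pi A^\top g=-\beta y$.

**Proof:** For (a), take $\tilde\lambda=e_j$ in (4) and use $\|e_j-\lambda\|_1\le2$. For (b), take $\tilde\lambda=u$ and use $H_\tau(x)\le2x[x]_\tau$. Part (c) follows from $H_\tau(x)\ge\tau x^2$ on $[-1,1]$.

For (d), let $\varrho=\min\{\tau,1/M\}$. It suffices to show $\|y\|_\infty<\varrho$, since then $\lambda$ lies in the relative interior of $\Delta_M$ and no coordinate is clipped.

If $\omega<\varrho\sqrt\beta$, this follows from $H_\tau(y_j)<\varrho^2=H_\tau(\varrho)$. Otherwise $\omega<\varrho\beta/(2R)$. Let $i$ and $k$ index the largest and smallest coordinates of $y$, so that $y_i\ge0\ge y_k$ and $\lambda_i>0$. The direction $e_k-e_i$ is feasible, and (4) gives
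$$
\beta\min\{\tau,\|y\|_\infty\}\le\beta([y_i]_\tau-[y_k]_\tau)\le\langle a_k-a_i,g\rangle\le2R\omega<\beta\varrho.
$$
Since $\varrho\le\tau$, the claim follows. ∎

**Lemma B.2 (Stability of the Weights).** Let $\tau=1$ and $G=\min_{\tilde\lambda\in\Delta_M}\|A\tilde\lambda\|^2$. Then
$$
\|\lambda'-\lambda\|^2\le\|E\|_{\rm op}^2\Big(\frac3{2\beta}+\frac G{\beta^2}\Big).
$$

**Proof:** Put $\delta=\lambda'-\lambda$. Add (4) for $A$ at $\lambda'$ to (4) for $A'$ at $\lambda$. Since $g'=g+E\lambda+A'\delta$, we get
$$
\beta\|\delta\|^2\le\langle g,A\delta\rangle-\langle g',A'\delta\rangle=-\langle g,E\delta\rangle-\langle E\lambda,A'\delta\rangle-\|A'\delta\|^2.
$$
By Young's inequality and $\|\lambda\|\le1$, the right side is at most
$$
\frac\beta2\|\delta\|^2+\frac{\|g\|^2\|E\|_{\rm op}^2}{2\beta}+\frac{\|E\|_{\rm op}^2}4.
$$
Finally, $\|g\|^2\le\omega^2\le G+\beta$. ∎

**Lemma B.3 (Second-order Perturbation).** Let $Q=(I+A\Pi A^\top/\beta)^{-1}$. Let $\mathcal R$ be the least nonnegative number such that
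$$
\langle Au,g'\rangle\ge\frac{\omega^2}4+\langle g,Eu\rangle-\mathcal R,\qquad \|g'-QEu\|^2\le2\omega^2+\mathcal R.\tag{5}
$$

(a) Always $\mathcal R\le8\|E\|_{\rm col}^2$.

(b) If (3) holds and $E=E_1+Z$ with $\|E_1\|_{\rm op}\le\sqrt v$, then $\mathcal R\lesssim v^2/(M\beta)+\|Z\|_{\rm col}^2$.

**Proof:** A singular value decomposition of $A\Pi$ gives $\|Q\|_{\rm op}\le1$ and $\|QA\Pi\|_{\rm op}\le\sqrt\beta/2$.

*Step 1: A first-order bound.* Evaluating each subproblem at the minimizer of the other gives
$$
\omega'\le\omega+\|E\lambda\|,\qquad\omega\le\omega'+\|E\lambda'\|.\tag{6}
$$
Let $x\ge\max\{|\omega-\omega'|,\|Eu\|\}$. By Lemma B.1(b) applied to $A'$,
$$
\langle Au,g'\rangle\ge\|g'\|^2+\tfrac12\Omega(y')-x\|g'\|\ge\tfrac12\omega'^2-\tfrac12x^2.
$$
Since $\omega'^2\ge\omega^2-2x\omega$, $\|g\|\le\omega$ and $\|g'\|\le\omega+x$, we obtain
$$
\langle Au,g'\rangle-\langle g,Eu\rangle\ge\tfrac12\omega^2-2x\omega-\tfrac12x^2,\qquad\|g'-QEu\|\le\omega+2x.
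$$
These two inequalities imply
$$
\mathcal R\le8x^2,\qquad\text{and}\qquad\mathcal R=0\ \text{ if }\ x\le\omega/9.\tag{7}
$$
By (6), $x=\|E\|_{\rm col}$ is admissible. This proves (a).

*Step 2: Reduction to the quadratic region.* Put $\epsilon=\sqrt{v/M}$ and $z=\|Z\|_{\rm col}$. Then $\|Eu\|\le\epsilon+z$. Lemma B.1(c) and (3) give
$$
\|E\lambda\|\le\epsilon+z+\omega/18,\qquad\|E\lambda'\|\le\epsilon+z+\omega'/18.
$$
Use the first inequality of (6) if $\omega'\ge\omega$, and the second otherwise. In both cases $x=\epsilon+z+\omega/18$ is admissible.

If $\omega\ge18(\epsilon+z)$, then $\mathcal R=0$ by (7). Otherwise $x<2(\epsilon+z)$, and if also $z\ge\epsilon$, then $\mathcal R\le128z^2$. In the remaining case $z<\epsilon$, and
$$
\omega,\omega'<40\epsilon\le\omega_0,\qquad\|E\|_{\rm op}\le\sqrt v+\sqrt Mz\le2\sqrt v.
$$
Lemma B.1(d) now applies to both matrices, and
$$
\delta_0:=\|E\|_{\rm op}\,\omega'/\sqrt\beta\le80v/\sqrt{M\beta}.
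$$

*Step 3: Two identities.* We have $Au=g-A'y+Ey$ and $g'=g+A(y'-y)+Eu+Ey'$. Since $y,y'\perp\mathbf 1$, Lemma B.1(d) gives
$$
\langle Au,g'\rangle=\langle g,g'\rangle+\beta\langle y,y'\rangle+\langle Ey,g'\rangle,
$$
$$
\langle g,g'\rangle=\|g\|^2-\beta\langle y,y'-y\rangle+\langle g,Eu\rangle+\langle g,Ey'\rangle.
$$
Therefore
$$
\langle Au,g'\rangle=\omega^2+\langle g,Eu\rangle+\langle g,Ey'\rangle+\langle g',Ey\rangle.
$$
By Cauchy–Schwarz, $\|g\|\|y'\|+\|g'\|\|y\|\le\omega\omega'/\sqrt\beta$. So the last two terms have total absolute value at most $\omega\delta_0\le(\omega^2+\delta_0^2)/2$.

Next, substitute $y'-y=-\beta^{-1}\Pi\big(A^\top(g'-g)+E^\top g'\big)$ into the expression for $g'$. This yields
$$
g'-g=QEu+QEy'-\beta^{-1}QA\Pi E^\top g'.
$$
Hence $\|g'-QEu\|\le\omega+\frac32\delta_0$. Both inequalities in (5) hold with remainder $\frac92\delta_0^2$, which proves (b). ∎

## Appendix C: Main Proofs

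Put $A_t=\nabla\mathbf J(\bar\theta_t)$ and $\bar g_t=\operatorname{avg}_cA_t^c\lambda_t^c$. Then $\bar\theta_{t+1}=\bar\theta_t+\alpha\bar g_t$ at every step. Decompose
$$
E_t^c:=A_t^c-A_t=\Xi_t^c+N_t^c+Z_t^c.
$$
Here $\Xi_t^c=\nabla\mathbf J^c(\bar\theta_t)-A_t$, the matrix $N_t^c$ has columns $n_t^{j,c}$, and $Z_t^c$ has columns $q_t^{j,c}+\nabla J^{j,c}(\theta_t^c)-\nabla J^{j,c}(\bar\theta_t)$. We use three facts.

- We have $\operatorname{avg}_c\Xi_t^c=0$ and $\|\Xi_t^c\|_F\le\zeta$.
- Local steps have length at most $\alpha R$, so $L\|\theta_t^c-\bar\theta_t\|\le D$. Each column of $Z_t^c$ thus has conditional second moment at most $2(b^2+D^2)$, and $\mathbb E_t\|Z_t^c\|_{\rm col}^2\le2(b_*^2+D^2)$.
- For weights $\tilde\lambda^c\in\Delta_M$ determined before step $t$, independence and Jensen's inequality give
$$
\mathbb E_t\operatorname{avg}_cN_t^c\tilde\lambda^c=0,\qquad\mathbb E_t\|\operatorname{avg}_cN_t^c\tilde\lambda^c\|^2\le\frac{\sigma^2}{CB}.\tag{8}
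$$

### C.1 Proof of Theorem 4.5

**Ascent of the potential.** Let $\Phi_t=\operatorname{avg}_c(\lambda_t^c)^\top\mathbf J^c$. This function is $L$-smooth, takes values in $[0,r_{\max}]$, and satisfies $|\Phi_t-\Phi_{t-1}|\le r_{\max}/t$.

With $p_t=\nabla\Phi_{t-1}(\bar\theta_t)$, we have $\bar g_t=p_t+\bar n_t+r_t$, where
$$
\bar n_t=\operatorname{avg}_cN_t^c\lambda_{t-1}^c,\qquad r_t=\operatorname{avg}_c\big[Z_t^c\lambda_{t-1}^c+A_t^c(\lambda_t^c-\lambda_{t-1}^c)\big].
$$
Since $\|\lambda_t^c-\lambda_{t-1}^c\|_1\le2/t$, we have $\mathbb E\|r_t\|^2\le4(b^2+D^2)+8R^2/t^2$. Smoothness and (8) give
$$
\begin{aligned}
\mathbb E[\Phi_{t-1}(\bar\theta_{t+1})-\Phi_{t-1}(\bar\theta_t)]
&\ge\alpha\mathbb E\langle p_t,p_t+r_t\rangle-L\alpha^2\mathbb E\|p_t+r_t\|^2-\frac{L\alpha^2\sigma^2}{CB}\\
&\ge\frac\alpha2\mathbb E\|p_t\|^2-\frac\alpha2\mathbb E\|r_t\|^2-\frac{L\alpha^2\sigma^2}{CB}.
\end{aligned}
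$$
The second line uses $2\langle p,p+r\rangle=\|p\|^2+\|p+r\|^2-\|r\|^2$ and $\alpha L\le1/2$. The left sides sum to at most $r_{\max}(2+\log T)$. Hence
$$
\frac1T\sum_t\mathbb E\|p_t\|^2\lesssim\mathcal E:=\frac{r_{\max}\log(eT)}{\alpha T}+\frac{R^2}T+\frac{\alpha L\sigma^2}{CB}+b^2+D^2.
$$

**Disagreement as a covariance.** Because $\operatorname{avg}_c\Xi_t^c=0$,
$$
A_t\bar\lambda_t=\nabla\Phi_t(\bar\theta_t)-\operatorname{avg}_c\Xi_t^c(\lambda_t^c-\bar\lambda_t).
$$
Also $\|\nabla\Phi_t(\bar\theta_t)-p_t\|\le2R/t$. Define
$$
\Gamma=\frac1T\sum_t\mathbb E\|A_t\bar\lambda_t\|^2,\qquad\mathcal V=\frac1T\sum_t\mathbb E\operatorname{avg}_c\|\lambda_t^c-\bar\lambda_t\|^2\le1.
$$
Then, for an absolute constant $c_0$,
$$
\Gamma\le c_0\mathcal E+3\zeta^2\mathcal V.\tag{9}
$$
This proves the theorem when $\beta\le12W$.

**Bounding the disagreement.** Suppose $\beta>12W$, and put $\delta_t^c=\lambda(A_t^c)-\lambda(A_t)$. We have $\mathbb E_t\|E_t^c\|_F^2\le6W$, and $\mathcal G(\bar\theta_t)$ is determined before step $t$. Lemma B.2 therefore gives
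$$
\mathbb E\|\delta_t^c\|^2\le6W\Big(\frac3{2\beta}+\frac{\mathbb E\,\mathcal G(\bar\theta_t)}{\beta^2}\Big).
$$
Now $\lambda_t^c=\frac1t\sum_{i\le t}\lambda(A_i)+\frac1t\sum_{i\le t}\delta_i^c$, and the first sum does not depend on $c$. Thus
$$
\operatorname{avg}_c\|\lambda_t^c-\bar\lambda_t\|^2\le\operatorname{avg}_c\Big(\frac1t\sum_{i\le t}\|\delta_i^c\|\Big)^2.
$$
Hardy's inequality states that $\sum_{t\le T}(\frac1t\sum_{i\le t}x_i)^2\le4\sum_{t\le T}x_t^2$ for nonnegative $x_i$. Together with $\mathcal G(\bar\theta_t)\le\|A_t\bar\lambda_t\|^2$, it yields
$$
\mathcal V\le\frac{36W}\beta+\frac{24W}{\beta^2}\Gamma.
$$
Insert this into (9). The coefficient of $\Gamma$ on the right is $72\zeta^2W/\beta^2\le1/2$, because $\zeta^2\le W$. Hence $\Gamma\le2c_0\mathcal E+216\zeta^2W/\beta$. ∎

### C.2 Proof of Theorem 4.7

**Ascent of the potential.** Let $f=u^\top\mathbf J$, so that $\nabla f(\bar\theta_t)=A_tu$. Apply Lemma B.3 with $A=A_t$ and $E=E_t^c$. Write $g_t$ and $\omega_t$ for the quantities attached to $A_t$. They are common to all clients and determined before step $t$, as is the matrix $Q$.

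Let $\bar{\mathcal R}_t$ be the average remainder. Put $\bar n_t=\operatorname{avg}_cN_t^cu$ and $r_t=\operatorname{avg}_cZ_t^cu$. Heterogeneity cancels in $\operatorname{avg}_cE_t^cu=\bar n_t+r_t$. Averaging (5) over clients gives
$$
\langle\nabla f(\bar\theta_t),\bar g_t\rangle\ge\frac{\omega_t^2}8+\langle g_t,\bar n_t\rangle-2\|r_t\|^2-\bar{\mathcal R}_t,
$$
$$
\|\bar g_t\|^2\le4\|\bar n_t\|^2+4\|r_t\|^2+4\omega_t^2+2\bar{\mathcal R}_t.
$$
The first line uses $\langle g_t,r_t\rangle\ge-\omega_t^2/8-2\|r_t\|^2$. By smoothness, (8) and $\alpha L\le1/32$,
$$
\frac1\alpha\mathbb E[f(\bar\theta_{t+1})-f(\bar\theta_t)]\ge\frac{\mathbb E\omega_t^2}{16}-6(b_*^2+D^2)-2\mathbb E\bar{\mathcal R}_t-\frac{2\alpha L\sigma^2}{CB}.\tag{10}
$$

**Bounding the remainder.** Fix $t$ and $c$. By a union bound, $\|N_t^c\|_{\rm col}\le\varsigma$ with probability at least $1-1/T$. Off this event, Lemma B.3(a) bounds the remainder by $32R^2$. On it,
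$$
\|E_t^c\|_{\rm col}\le\zeta+\varsigma+\|Z_t^c\|_{\rm col},\qquad\|\Xi_t^c+N_t^c\|_{\rm op}\le\zeta+\sqrt M\varsigma\le\sqrt v.
$$
Apply Lemma B.3(a), or Lemma B.3(b) when (3) holds. For the corresponding value of $F$,
$$
\mathbb E\bar{\mathcal R}_t\lesssim F+b_*^2+D^2+R^2/T.
$$
Sum (10) over $t$, and use $0\le f\le r_{\max}$ and $\mathcal G(\bar\theta_t)\le\omega_t^2$. ∎

### C.3 Proof of Theorem 4.9

**The instance.** Let $z=\zeta/2$, $z_0=\zeta/\sqrt{2M}\le z$ and $\iota=(1,-1,0,\dots,0)\in\mathbb R^M$. A parameter $\ell\in[z,1]$ is chosen below. Half of the clients have sign $\xi=1$ and half have $\xi=-1$.

Fix a smooth function $\chi$ with $|\chi'|\le1$ that is the identity on $[-2,2]$ and has zero derivative outside $[-3,3]$. For $\theta=(x_1,x_2)$, put
$$
f_1=\chi(x_1),\qquad f_2=\chi(x_2),\qquad f_3=-(f_1^2+f_2^2)/2.
$$
There is one state, and $\gamma=1/2$. An action consists of three independent bits $a_k$ with means $\frac12+f_k/36\in[\frac14,\frac34]$. The rewards are
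$$
r^{j,c}(a)=36\big[3+(\xi z_0+\iota_j\ell)a_1+\iota_j\xi z\,a_2+a_3\big]\in[0,252].
$$
Thus $J^{j,c}=\text{const}+(\xi z_0+\iota_j\ell)f_1+\iota_j\xi zf_2+f_3$. Assumption 4.1 holds with absolute constants. Assumption 4.2 holds because $Mz_0^2+2z^2=\zeta^2$.

On the box $|x_1|\le\ell+z$, $|x_2|\le z$, the gradients are
$$
g^{j,c}=m+\iota_jn,\qquad m=(-x_1+\xi z_0,\,-x_2),\qquad n=(\ell,\,\xi z).\tag{11}
$$
Any convex combination of them is $g=m+yn$, where in this subsection $y=\lambda_1-\lambda_2\in[-1,1]$ is a scalar. Its coordinates are
$$
g_1=-x_1+\xi z_0+y\ell,\qquad g_2=-x_2+\xi yz.\tag{12}
$$
The point $\theta+g$ lies in the box, so the box is invariant for $\alpha\le1$. Every global gradient has second coordinate $-x_2$, and hence $\mathcal G(\theta)\ge x_2^2$.

**Part (a).** Let $h'=h+\zeta^2$ and $\ell=4h'/z_0$. The hypothesis gives $16z\le\ell\le1$. Start at $\theta=0$. Let $\mathbb A$ denote expectation followed by averaging over clients and over $t\le T$.

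The second coordinates of $g$ and of each $g^{j,c}$ are at most $2z=\zeta$ in absolute value. Conflict avoidance for $j=1,2$ therefore gives $(-x_1+\xi z_0\pm\ell)g_1\ge-h'$. Choosing the sign opposite to that of $g_1$, we get
$$
(\ell-z)|g_1|\le h'-x_1g_1.
$$
Write $\bar g_1=\operatorname{avg}_cg_1$ and $x_1^+=x_1+\alpha\bar g_1$. Since $|\bar g_1|\le2(\ell+z)$,
$$
-x_1\bar g_1=\frac{x_1^2-(x_1^+)^2}{2\alpha}+\frac\alpha2\bar g_1^2\le\frac{x_1^2-(x_1^+)^2}{2\alpha}+\alpha(\ell+z)\operatorname{avg}_c|g_1|.
$$
The fractions telescope to a nonpositive number. Also $\ell-z-\alpha(\ell+z)\ge\ell/2$. Hence
$$
\mathbb A|g_1|\le2h'/\ell=z_0/2.
$$
Eliminating $y$ from (12) gives
$$
g_2=-x_2+\frac z\ell(\xi g_1+\xi x_1-z_0).
$$
Here $\mathbb A[\xi x_1]=0$. Moreover $|\mathbb Ag_2|\le z/(\alpha T)$, because $x_2$ starts at $0$ and stays in $[-z,z]$. Consequently,
$$
-\mathbb Ax_2\ge\frac{zz_0}{2\ell}-\frac z{\alpha T}\ge\frac{zz_0}{4\ell}=\frac{\zeta^3}{64Mh'}
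$$
whenever $\alpha T\ge4\ell/z_0=32Mh'/\zeta^2$. Jensen's inequality gives $\mathbb A\,\mathcal G\ge(\mathbb Ax_2)^2$, which proves (a).

**Part (b).** Take $\ell^2=\beta+M\zeta^2$. For a given $y$, the penalty is minimized over the affine hull of $\Delta_M$ at $\lambda=u+y\iota/2$, where it equals $\beta y^2/2$. So the unique solution of (2) has
$$
y=-\frac{\langle m,n\rangle}{\ell^2+z^2+\beta/2},\tag{13}
$$
provided this number has absolute value at most $2/M$. Start at
$$
\theta^\star=(0,-p),\qquad p=\frac{zz_0\ell}{\ell^2+\beta/2}\le z.
$$
At this point (13) gives $y=-\xi p/z$, and $|y|\le z_0/\ell\le2/M$. By (12), the average direction is zero.

FIRM therefore stays at $\theta^\star$. So does TFIRM, because $\eta_1=1$ and each client's subproblem never changes. Finally, $\ell^2\ge\beta$ gives
$$
\mathcal G(\theta^\star)\ge p^2\ge\frac{4z^2z_0^2}{9\ell^2}=\frac{\zeta^4}{18M(\beta+M\zeta^2)}.
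$$

**Part (c).** Let $\zeta$ stand for $\sigma/\sqrt B$. Set $\xi=0$ in the rewards, so that the clients are identical. Let the estimates be (11), with a fresh uniform sign $\xi$ for every client and step. The noise is centered and its columns have norm at most $\zeta$. Since $2e^{-1/2}>1$, it obeys the bounds of Lemma 4.4.

The proof of (a) used only $|\xi|=1$ and $\mathbb A[\xi x_1]=0$, so it applies unchanged.

For (b), let $M=2$ and $\beta\ge6\zeta^2$. Then $4z\ell\le\beta$, so throughout the box
$$
|\langle m,n\rangle|\le(\ell+2z)\ell+z^2\le\ell^2+z^2+\beta/2.
$$
Thus (13) holds at every step. The expected FIRM direction is affine in $\theta$ and vanishes at $\theta^\star$. By induction $\mathbb E\bar\theta_t=\theta^\star$, and Jensen's inequality gives $\mathbb E\,\mathcal G(\bar\theta_t)\ge p^2$. ∎

## Appendix D: Utility Lemmas

### D.1 Proof of Lemma 4.4

Fix $t,j,c$, drop these indices, and condition on the history and the critic stage. Write the estimate as $g=\frac1B\sum_l\Lambda(X_l)$. Then $\|\Lambda\|\le C_\psi(r_{\max}+2R_w)\le R$. Let $\bar\Lambda$ be the stationary mean of $\Lambda$, and set $n=g-\mathbb Eg$ and $q=\mathbb Eg-\nabla J$.

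**Bias.** The policy gradient theorem (Sutton et al., 1999) gives
$$
\nabla J=\mathbb E_{\nu\otimes P}\big[(r(s,a)+\gamma V(s')-V(s))\nabla\log\pi(a|s)\big].
$$
In particular, $\|\nabla J\|\le C_\psi r_{\max}/(1-\gamma)\le R$.

Let $\nu_s$ and $\nu_{s'}$ be the laws of $s$ and $s'$. Then $\nu_s=(1-\gamma)\mu+\gamma\nu_{s'}$, so $\gamma\nu_{s'}\le\nu_s$. Hence
$$
\|\bar\Lambda-\nabla J\|\le2C_\psi\mathbb E_\nu|\phi^\top w-V|\le2C_\psi\big(\sqrt{\zeta_{\rm approx}}+\|w-w^*\|\big).
$$
Mixing gives
$$
\|\mathbb Eg-\bar\Lambda\|\le\frac{2R\kappa}{(1-\rho)B}=\frac\sigma{2B},
$$
and this difference is zero for a stationary start. Add the two bounds, square, and average over the critic stage to obtain $b^2$. Bounding the maximum of the $M$ squared critic errors by their sum gives $b_*^2$.

**Noise.** Let
$$
U_k(x)=\sum_{l=0}^{B-k}\big(\mathbb E[\Lambda(X_{k+l})\mid X_k=x]-\bar\Lambda\big).
$$
Mixing gives $\|U_k\|\le\sigma/2$. The Doob martingale of $\sum_l\Lambda(X_l)$ has increments
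$$
U_k(X_k)-\mathbb E[U_k(X_k)\mid X_1,\dots,X_{k-1}].
$$
They have norm at most $\sigma$ and sum to $Bn$. Orthogonality of the increments gives $\mathbb E\|n\|^2\le\sigma^2/B$.

By Pinelis (1994, Theorem 3.5), a Hilbert-space martingale with $S_0=0$ and increments of norm at most $\sigma$ satisfies
$$
\mathbb P(\|S_B\|\ge r)\le2e^{-r^2/(2B\sigma^2)}.
$$
Taking $r=Bx$ gives the tail bound.

These statements survive averaging over the critic stage. Given the history, $n$ depends only on its own client's randomness, which gives independence across clients. ∎
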